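# An integral test for exact recovery of non-Gaussian distributed sources from noise-free MEG data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Magnetoencephalography; Source reconstruction; Non-Gaussian; Beamformer; Lévy white noise; Silent sources

## Abstract

A current distributed through a volume is not determined by its external field. We ask when non-Gaussian source statistics remove this ambiguity. The background activity is modelled as a Lévy white noise of dipoles with a common orientation, filling a three-dimensional region of a spherical head. The field is observed without noise on an open patch. Let $F(t)$ be the mean number of dipoles per unit volume with amplitude at least $e^{-t}$. Under a mild regularity condition on $F$, we prove that the field almost surely determines the entire source if and only if there is no Gaussian component and

$$\int_1^\infty \big[t\,(1+F(t))\big]^{-1/3}\,dt=\infty .$$

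The borderline growth is $F(t)\asymp t^2\log^3t$. When the test is passed, every dipole is recovered, even if the dipoles are dense in the volume. When it fails, no estimator finds the exact position of even one dipole with positive probability. For finite variance and absolutely continuous amplitudes, the same test decides whether the non-Gaussian beamformer of Mohseni et al., computed from the true data density, becomes exact as sensors are added and sensor noise is removed. The linearly constrained minimum variance (LCMV) beamformer never does.

## Introduction

Source reconstruction in magnetoencephalography (MEG) faces an obstacle that better instruments cannot remove: many currents produce no external field (Helmholtz, 1853). Every method therefore relies on assumptions about the sources. Beamformers assume that different locations are statistically unrelated, and the LCMV beamformer exploits this through the data covariance (Van Veen et al., 1997).

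Mohseni et al. (2014) proposed using the whole data density instead. Their probability distribution (PD) beamformer evaluates this density along lines parallel to the lead-field of interest. Their exact recovery result assumes vanishing noise and finitely many sources with independent lead-fields. Their motivation, however, is a brain in which all voxels are active and each contributes little. The sources then outnumber the sensors, and silent currents exist. This leaves a basic question: can non-Gaussianity make an individual source exactly recoverable when the entire volume interferes with it?

Deterministic theory does not settle the question. Finitely many dipoles are determined by their potential (El Badia and Ha-Duong, 2000), but a convergent series of dipoles can be silent. Baratchart et al. (2020) give such a series, prove recovery theorems on certain sets of zero volume, and leave the volumetric case open. In the plane, silent series go back to Wolff (1921), and Sibilev (1995) found the exact decay condition on the coefficients that excludes them. We are not aware of a sharp criterion in three dimensions, or of one for random sources.

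Here we give such a criterion for Lévy white noise, the continuum limit of independent, identically distributed voxels (Unser and Tafti, 2014). It depends only on the Gaussian component and on the number of very weak dipoles. Kurtosis and heavy tails play no part.

The **Methods** section sets out the model and states the two theorems. **Results for standard source distributions** applies them, and **Summary and discussion** describes their scope and their relation to earlier work. The proofs are in **Appendices A–E**.

## Methods

### Problem formulation

Let the source region $D\subset\mathbb R^3$ be non-empty, bounded and open. The sensor positions $\mathbf r_1,\mathbf r_2,\dots$ are dense in an open patch of a sphere that is centred at the origin and strictly encloses $\overline D$. For a dipole at $x$ with fixed orientation $o$, the lead-field is

$$f_j(x)=u(x)\cdot\nabla_x|x-\mathbf r_j|^{-1},\qquad u(x)=x\times o. \tag{1}$$

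Up to a constant, this is the radial magnetic field outside a spherically symmetric conductor (Sarvas, 1987). Everything below also holds for $u(x)=o$, which gives the electric potential in an unbounded homogeneous conductor. In both cases $u\cdot\nabla$ commutes with the Laplacian, so $f_j$ is harmonic near $\overline D$. We write $\mathbf f=(f_j)$.

The background activity $X$ is a Lévy white noise on $D$, with known Gaussian variance $\sigma^2$, Lévy measure $\nu$ and drift. Its non-Gaussian part consists of dipoles whose positions and amplitudes $(x_i,a_i)$ form a Poisson process with intensity $dx\,\nu(da)$. Their sum is compensated in the usual way when necessary. The noise-free field is $\eta=(\int f_j\,dX)_{j\ge1}$. Put

$$F(t)=\nu\{|a|\ge e^{-t}\},\qquad I=\int_1^\infty\frac{dt}{[t(1+F(t))]^{1/3}}. \tag{2}$$

For recovery we assume that no single band of amplitudes holds much more than its share:

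$$F(s+1)-F(s)\le C\,\big(t+F(t)/t\big)\qquad(0\le s\le t,\ t\ge1). \tag{R}$$

### An integral test for exact recovery

**Theorem 1.**

(i) *Suppose that $\sigma=0$, $I=\infty$ and (R) holds. Then $X$ is almost surely a measurable function of $\eta$. More generally, fix distinct points $\xi_1,\dots,\xi_J\in D$ at which $u\ne0$. Then $\eta+\sum_k s_k\mathbf f(\xi_k)$ almost surely determines $X$ and $s_1,\dots,s_J$, however the amplitudes $s_k$ depend on each other and on $X$.*

(ii) *Suppose that $\sigma>0$ or $I<\infty$. Then $X$ is not almost surely a function of $\eta$, and every estimator $\hat x(\eta)$ has probability zero of equalling one of the positions $x_i$. If in addition $\sigma>0$ or $\nu$ is absolutely continuous, then for every $x_0\in D$ the law of $\eta+s\mathbf f(x_0)$ tends to that of $\eta$ in total variation as $s\to0$.*

The following heuristic explains the exponent. A shell of thickness $w$ contains about $wF(t)$ dipoles stronger than $e^{-t}$. Moving them slightly can cancel spherical harmonics up to degree $L\approx(wF(t))^{1/2}$. What remains is attenuated across the shell by $e^{-Lw}$. A gain of $e^{-t}$ therefore needs $w\approx(t^2/F(t))^{1/3}$. A perturbation can be hidden completely if these thicknesses have a finite sum over $t=2,4,8,\dots$, which is the condition $I<\infty$.

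### The LCMV and non-Gaussian PD beamformers

Suppose now that $X$ has mean zero and variance $v\in(0,\infty)$ per unit volume. Fix $x_0\in D$ with $u(x_0)\neq0$, and number the sensors so that $f_1(x_0)\ne0$. The first $N$ sensors record

$$\mathbf y=\mathbf f(x_0)s+\eta+\varepsilon\mathbf n .$$

Here $\mathbf n$ is standard Gaussian, $\varepsilon>0$, and $s$ has mean zero and finite variance. The three terms are independent. With $g_{\mathbf y}$ the true density of $\mathbf y$, the PD beamformer of Mohseni et al. (2014) is

$$\hat s(\mathbf y)=\frac{\int s\,g_{\mathbf y}(\mathbf y-\mathbf f(x_0)s)\,ds}{\int g_{\mathbf y}(\mathbf y-\mathbf f(x_0)s)\,ds}. \tag{3}$$

**Theorem 2.**

(i) *Every linear filter with unit gain at $x_0$, including the LCMV beamformer, has mean square error at least $v\,\mathrm{vol}(B)$, for any ball $B\subset D$ centred at $x_0$.*

(ii) *If $\sigma=0$, $I=\infty$ and (R) holds, then $E(\hat s-s)^2\to0$ as $N\to\infty$ and $\varepsilon\to0$, at any relative rate.*

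(iii) *If $\sigma>0$, or if $I<\infty$ and $\nu$ is absolutely continuous, then $\inf_{N,\varepsilon}E(\hat s-s)^2>0$.*

## Results for standard source distributions

| Background activity | Growth of $F(t)$ | Determined by its field? |
|---|---|---|
| Compound Poisson | bounded | yes |
| Laplace, gamma, variance-gamma | $t$ | yes |
| $F'(t)\asymp t^{\beta-1}$, $\beta>0$ | $t^\beta$ | if and only if $\beta\le2$ |
| $F'(t)\asymp t\log^\beta t$ | $t^2\log^\beta t$ | if and only if $\beta\le3$ |
| Non-Gaussian stable, normal inverse Gaussian | exponential | no |
| Any law with a Gaussian component | arbitrary | no |

Multiplying $\nu$ by a constant does not affect the test, and neither does changing the large jumps. A variance-gamma background is thus recoverable however small its excess kurtosis per voxel, whereas a Cauchy background is not.

## Summary and discussion

For independent sources filling a volume, non-Gaussianity can remove the non-uniqueness of the inverse problem altogether. Under (R), Theorem 1 says exactly when it does. Theorem 2 shows that the PD beamformer then achieves what no linear filter can.

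These results concern identifiability and the population form of the beamformer. We do not prove convergence rates, give an efficient algorithm, or analyse the kernel estimate of $g_{\mathbf y}$. The proof of Theorem 1(i) works for any known bounded measurable field $u$ that is non-zero almost everywhere. The proof of Theorem 1(ii) uses the common orientation. We do not know whether (R) can be dropped.

### Comparison to related results

The closest result is due to Sibilev (1995). Consider series $\sum A_j/(z-z_j)$ with distinct bounded poles and $|A_j|\le C\epsilon_j$, where $\epsilon_j$ is decreasing and summable. Vanishing near infinity forces every such series to be trivial exactly when $\sum j^{-2}\log\epsilon_j=-\infty$. Projection onto a generic plane transfers the uniqueness statement to dipoles in space. This covers $F(t)=O(t\log t)$, so the first two rows of the table can be derived from classical theory.

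The projection uses only two harmonics of each degree $l$, out of $2l+1$. Theorem 1 reaches the three-dimensional threshold, at which the $j$th largest amplitude decays only like $\exp(-c\sqrt j/\log^{3/2}j)$. Its converse also requires more than a silent series, because the competing source must be equally typical of the model.

Several ingredients are borrowed. The test functions are the harmonic exponentials of Calderón (1980). The divergence of $I$ enters as a condition against blow-up of the type found by Keller (1957) and Osserman (1957). Lemma 2 uses the Halász–Montgomery large values argument (Montgomery, 1971), and Lemma 4 uses Prony's annihilation idea. The split into sparse and spread vectors in Lemma 5 follows Rudelson and Vershynin (2008). Formula (3) is an instance of the location estimator of Pitman (1939).

## Appendix

Appendices A–C prove Theorem 1(i), under its hypotheses. We construct a convex weight, prove an interpolation inequality for random dipoles, and apply it where two sources with the same field differ most relative to the weight. Appendix D proves Theorem 1(ii), and Appendix E proves Theorem 2. Constants $c,C$ may change from line to line, and $t$ is large. A quantity is *negligible* if it is smaller than every fixed negative power of $t$.

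### A. A convex weight

Normalise $|u|\le1$ on $D$. Describe a dipole by $(x,q)$ with $q=a\,u(x)$, and call $\log(1/|q|)$ its *level*. Set

$$m(t)=t+\sup_{0\le s\le t}[F(s+1)-F(s)]\quad(t\ge1),\qquad m(t)=m(1)\quad(t<1).$$

By (R), $G(t)=t^2+F(t)$ satisfies $G(t)\asymp t\,m(t)$ and $G(t+1)\le(1+C/t)G(t)$. So $m$ is nondecreasing, $m(2t)\le Cm(t)$, and $m$ grows at most polynomially. In particular $\sum|a_i|<\infty$, and we may subtract the known drift.

Per unit volume, the mean number of dipoles of level at most $t$ is at most $Ct\,m(t)$. The mean number with level in a given unit interval below $t$ is at most $Cm(t)$.

The condition $I=\infty$ says that the numbers $w_j=[4^j/(1+F(2^j))]^{1/3}$ have infinite sum. Then $\sum\min(1,w_j)=\infty$, which means that $\int^\infty(t^2m)^{-1/3}dt=\infty$. For a constant $M\ge1$, to be fixed in Lemma 3, define

$$k(t)=(t^2m(t))^{1/3}+(t^{0.99}m(t))^{1/2},\qquad \kappa(t)=M\int_0^t k(s)\,\frac{ds}{s}.$$

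Then $\kappa\asymp Mk$. The second term of $k$ exceeds the first only where the first exceeds $t^{1.01}$, so it does not affect divergence. With constants independent of $M$,

$$\kappa(2t)\le C\kappa(t),\quad \kappa'\asymp\frac\kappa t,\quad \kappa^3\ge cM^3t^2m,\quad \kappa^2\ge ct^{0.99}m,\quad\int^\infty\frac{dt}\kappa=\infty. \tag{4}$$

Fix an integer $p$ with $t\,m(t)+k(t)=o(t^{p/10})$.

Move the origin so that the unit neighbourhood $D^+$ of $D$ lies in $\{|x|\ge2\}$. For large $t_0$, solve

$$\varphi'=\kappa(\varphi),\qquad\varphi(1)=t_0,$$

and put $\Phi(x)=\varphi(|x|)$. By (4), $\varphi$ does not blow up, so $\Phi$ is bounded on $D^+$. This is the only use of $I=\infty$.

Given $t$ and a centre $x_c\in D^+$, write $x-x_c=z\mathbf e+x^\perp$, where $\mathbf e=x_c/|x_c|$ and $x^\perp\perp\mathbf e$. With a small constant $\gamma$, put

$$\kappa=\kappa(t),\quad R=\sqrt t/\gamma,\quad b=\kappa/R,\quad \ell=\log t,\quad P=(W,Z)=(bx^\perp,bz).$$

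Note that $b\ge1$. The *cell* is $Q=\{|Z|\le\ell,\ \kappa|x^\perp|^2\le\ell^2\}$. Its dilates about $x_c$ are written $2Q$ and $Q/2$.

We use only cells with $t\in[j,j+1)\cap j^{-p}\mathbb Z$ and $x_c\in j^{-p}\mathbb Z^3$ for some integer $j$. There are $O(j^{4p})$ of these for each $j$. *With high probability* will mean with failure probability $O(t^{-5p})$. By the Borel–Cantelli lemma, such an event almost surely holds in every cell with $t$ large.

**Lemma 1.** *There is $\gamma\in(0,1]$, independent of $M$ and $t_0$, with the following property. For large $t_0$, every $x_*\in D$ has a cell with $|t-\Phi(x_*)|+|x_c-x_*|\le Ct^{-p}$ such that*

$$\Phi(x)\ge t+RZ+\min(Z^2,\sqrt t\,|Z|)+\gamma\kappa|x^\perp|^2-1\quad\text{on }D^+, \tag{5}$$

$$|\Phi(x)-t-RZ|\le C\ell^2\quad\text{on }2Q. \tag{6}$$

**Proof.** First take $x_c=x_*$ and $t=\Phi(x_*)$. Then $|x|-|x_c|=z+\delta$, where $\delta=|x|-\mathbf e\cdot x\ge c|x^\perp|^2$. Write

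$$\Phi(x)=t+\kappa z+\kappa\delta+\psi(z+\delta).$$

While $\varphi\in[t/2,2t]$, (4) gives $\varphi'\asymp\kappa$ and $\varphi''\asymp\kappa^2/t$. By convexity, $\psi(s)\ge c\min(\kappa^2s^2/t,\kappa|s|)$. Considering $\delta\ge|z|/2$ and $\delta<|z|/2$ separately gives

$$\kappa\delta+\psi(z+\delta)\ge c\min(\kappa^2z^2/t,\kappa|z|)+c\kappa|x^\perp|^2.$$

For small $\gamma$ this is (5) without the term $-1$. On $2Q$ we have $\delta\le|x^\perp|^2$ and $\psi(z+\delta)\le C\kappa^2(z+\delta)^2/t$, which gives (6). Rounding $(t,x_c)$ to the grid changes each term by $O(\kappa^2t^{-p})=o(1)$. ■

### B. Interpolation at random dipoles

Fix a cell. Let $H=L^2(\mathbb R\times[0,2\pi],\,d\rho\,d\theta/2\pi)$, and let $\omega=\omega(\theta)$ run over the unit circle perpendicular to $\mathbf e$. The *block* of $P=(W,Z)\in2Q$ is the space of functions

$$A(\rho,\theta)\,e^{-(\rho-Z)^2/2}\,e^{i(R+\rho)\omega\cdot W}, \tag{7}$$

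where $A$ has degree at most two in $\rho$ and trigonometric degree at most two in $\theta$. With $h_a$ the Hermite functions, an orthonormal basis is

$$h_a(\rho-Z)\,e^{ij\theta}e^{i(R+\rho)\omega\cdot W},\qquad 0\le a\le2,\ |j|\le2.$$

This basis defines an isometry $E_P:\mathbb C^{15}\to H$, which is $CR$-Lipschitz in $P$.

Let $\mathcal P$ be a Poisson process on $Q$ whose intensity $\Lambda$ is twice that of the dipoles of level at most $2t$. Those dipoles can be realised by keeping each point of $\mathcal P$ independently with probability $1/2$. By (4),

$$d\Lambda\le\varrho R\,dW\,dZ\quad\text{with }\varrho=C/M^3,\qquad \Lambda(Q)\le C\ell^3R\,t\,m(t)/\kappa^2\le t^{0.52}. \tag{8}$$

We take $M$ large enough that $\varrho\le1$.

**Lemma 2.** *For $\|f\|\le1$ and $0<\beta\le1$, with $C$ independent of $M$,*

$$\|E_P^*E_{P'}\|\le C(R|W-W'|)^{-1/2},\qquad \int|E_P^*f|^2d\Lambda\le C\varrho,\qquad \Lambda\{|E_P^*f|\ge\beta\}\le \frac{C\ell}{\beta^{10}R}.$$

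**Proof.** In each entry of $E_P^*E_{P'}$, the $\theta$-integral is, up to a phase, a Bessel function of order at most four. It is bounded by $C(|R+\rho||W-W'|)^{-1/2}$. Integration against the Hermite functions gives the first estimate.

For the second, the range $\rho<-R/2$ contributes negligibly. On the remaining range, each component of $E_P^*f$ is a Fourier transform in $W$, written in polar frequency coordinates $(R+\rho,\theta)$. By Plancherel's theorem its squared $L^2(dW)$ norm is at most

$$\frac CR\iint|f|^2\,h_a(\rho-Z)^2\,d\rho\,d\theta.$$

Integrate in $Z$ and use (8).

For the third, take $n$ points of the level set whose $W$-coordinates are $C\beta^{-4}/R$ apart. Their blocks contain unit vectors $g_j$ with $\langle f,g_j\rangle\ge\beta$ and $|\langle g_i,g_j\rangle|\le\beta^2/2$ for $i\neq j$. Hence

$$n^2\beta^2\le\Big\|\sum g_j\Big\|^2\le n+n^2\beta^2/2,$$

so $n\le2/\beta^2$. A maximal such family covers the level set by $n$ cylinders, each of $\Lambda$-measure at most $C\ell\beta^{-8}/R$. ■

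Call two points *adjacent* if $|W-W'|\le\ell/R$. A point of $\mathcal P$ is *isolated* if no other point of $\mathcal P$ is adjacent to it.

**Lemma 3.** *If $M$ is large enough, there is a constant $K_0$ such that the following hold with high probability.*

(a) *For coefficients supported on the isolated points, $\|\sum E_Pv_P\|\ge\frac12\max|v_P|$.*

(b) *$\mathcal P$ has at most $t$ points, and at most $Ct^{0.03}$ of them are not isolated. Each disc of radius $R^{-3/4}$ contains the $W$-coordinates of at most $K_0$ points.*

**Proof.** Give the points independent uniform arrival times in $[0,1]$. For bounded predictable $w$ we use the exponential martingale identity

$$E\exp\Big(\sum w-\iint(e^{w}-1)\,d\Lambda\,ds\Big)=1. \tag{9}$$

(a) Accept a point if it is not adjacent to a previously accepted point. Let $\Pi_s$ be the orthogonal projection onto the span of the blocks accepted up to time $s$. Take a grid of spacing $t^{-2}$ in the scaled cell. Its size is at most a power of $t$ whose exponent depends only on $p$. For a grid point $Y$, put

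$$w_Y(P,s)=\|E_P^*(1-\Pi_{s-})E_Y\|_{\rm HS}^2 .$$

Lemma 2 gives $\int w_Y\,d\Lambda\le C\varrho$ and $\Lambda\{w_Y>t^{-1/20}\}\le t^{-1/5}$.

Apply (9) to $\frac15(\log t)1\{w_Y>t^{-1/20}\}$ and to $t^{1/20}w_Y1\{w_Y\le t^{-1/20}\}$. Outside an event of probability $t^{-6p}$, the following then hold for every $Y$:

- at most $K_1$ arrivals have $w_Y>t^{-1/20}$, where $K_1\ge1$ depends only on $p$;
- the values of $w_Y$ at the other arrivals sum to at most $C'\varrho$.

Put $\beta=1/(32K_1)$ and fix $M$ so that $C'\varrho\le\beta/8$.

On this event we claim that $\|\Pi_sE_P\|^2_{\rm HS}\le\beta$ whenever $P\in Q$ is adjacent to no point accepted by time $s$. We use induction on the acceptances. Let $Y$ be the grid point nearest to $P$. Let $P'$ be accepted at a time $s'\le s$, and write $\Pi=\Pi_{s'-}$. The induction hypothesis applies to both $P$ and $P'$ just before $s'$, so

$$\sqrt{w_Y(P',s')}\le\|E_{P'}^*E_P\|_{\rm HS}+\|\Pi E_{P'}\|_{\rm HS}\|\Pi E_P\|_{\rm HS}+o(1)\le C\ell^{-1/2}+\beta+o(1)\le2\beta .$$

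Since $E_{P'}^*(1-\Pi)E_{P'}\ge1/2$, accepting $P'$ increases $\|\Pi E_Y\|_{\rm HS}^2$ by at most $2w_Y(P',s')$. Summing over the acceptances,

$$\|\Pi_sE_Y\|_{\rm HS}^2\le2(\beta/8+4K_1\beta^2)=\beta/2.$$

As $\|E_P-E_Y\|_{\rm HS}=o(1)$, the claim follows.

By the Mecke formula, the claim holds simultaneously for all the processes $\mathcal P\setminus\{P\}$, $P\in\mathcal P$, except with probability $\Lambda(Q)t^{-6p}$. Let $P$ be isolated. All other isolated points are accepted in $\mathcal P\setminus\{P\}$. Applying $1-\Pi_1$ for that process to the sum in (a) leaves a vector of norm at least $|v_P|/2$.

(b) With high probability there are at most $2t^{0.52}$ points. A cylinder over a disc of radius $2R^{-3/4}$ has $\Lambda$-measure at most $t^{-1/5}$. The Poisson tail bound and a covering by polynomially many such discs give $K_0$.

As long as at most $2t^{0.52}$ points have arrived, the region adjacent to them has measure at most $C\ell^3t^{0.02}$. By (9), with high probability at most $t^{0.03}$ points are adjacent to an earlier point. Each has at most $K_0$ neighbours. ■

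Adjacent points cannot be treated by near-orthogonality. The next lemma handles them when few blocks are involved. Put $n_0=\lfloor R^{1/10}\rfloor$.

**Lemma 4.** *For each $K$ there is $A_K$ such that the following holds for every fixed $\alpha\ge1$ and all large $t$. Let $S\subset2Q$ consist of at most $n_0$ points, $t^{-\alpha}$-separated in the coordinates $(W,Z)$. Suppose that each disc of radius $R^{-3/4}$ contains the $W$-coordinates of at most $K$ of them. Then*

$$\Big\|\sum_{P\in S}E_Pv_P\Big\|\ge t^{-A_K\alpha}\max|v_P|.$$

**Proof.** Normalise $\max|v_P|=|v_{P_0}|=1$ and write $g_P=E_Pv_P$. After multiplying all functions by a common phase, we may assume $P_0=(0,Z_0)$. Call $P\ne P_0$ *near* if $|W|\le R^{-3/4}$, and *far* otherwise. With $\lambda_P=Z+i\omega\cdot W$, the operator

$$\mathcal A=\prod_{P\text{ near}}(\partial_\rho+\rho-\lambda_P)^3$$

annihilates every near block. It acts on the polynomial factor of $g_{P_0}$ as $\prod(\partial_\rho+Z_0-\lambda_P)^3$.

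The set of $\theta$ with $\|g_{P_0}(\cdot,\theta)\|\ge1/2$ has measure bounded below. It therefore contains an angle at which $|\omega\cdot W|\ge c_K|W|$ for all near points. At this angle $|Z_0-\lambda_P|\ge c_Kt^{-\alpha}$. On quadratic polynomials, $(\partial_\rho+\mu)^{-1}$ has norm at most $C(|\mu|^{-1}+|\mu|^{-3})$. Thus the nonnegative trigonometric polynomial

$$V(\theta)=\|\mathcal Ag_{P_0}(\cdot,\theta)\|^2,$$

whose degree is bounded in terms of $K$, has maximum at least $t^{-C\alpha}$.

The directions $\pm W$ of the far points leave a free arc of length at least $\pi/n_0$. Choose a smooth bump $0\le\chi\le1$ in its middle third, equal to one on an arc of length $c/n_0$, with $|\chi^{(j)}|\le C_jn_0^j$. Put $f=\chi\mathcal A^*\mathcal Ag_{P_0}$. Then $\|f\|\le\ell^C$, and $f$ is orthogonal to the near blocks. Because $V$ has bounded degree,

$$\langle g_{P_0},f\rangle=\int\chi V\,\frac{d\theta}{2\pi}\ge n_0^{-C}\max V\ge t^{-C\alpha}.$$

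For a far point, the range $|\rho|>R/2$ contributes negligibly to $\langle g_P,f\rangle$. Elsewhere on the support of $\chi$, the phase $(R+\rho)\omega\cdot W$ has $\theta$-derivative of size at least $cR|W|/n_0$, and its higher derivatives are $O(R|W|)$. Each integration by parts gains a factor

$$Cn_0^2/(R|W|)\le CR^{-1/20}.$$

So the far terms are negligible. Pairing the sum with $f$ proves the lemma. ■

**Lemma 5.** *For each $K$ there is $C_K$ such that, for every fixed $\alpha\ge1$, the following holds with high probability. Let $S$ be any set made of dipole positions in $Q$ of level at most $2t$, together with at most $K$ arbitrary extra points of $2Q$. If $S$ is $t^{-\alpha}$-separated, then*

$$\Big\|\sum_{P\in S}E_Pv_P\Big\|\ge t^{-C_K\alpha}\max|v_P|. \tag{10}$$

**Proof.** Condition on a realisation of $\mathcal P$ satisfying Lemma 3, and put $\epsilon=t^{-A_{K+K_0}\alpha}$. Consider vectors $v$ supported on a $t^{-\alpha}$-separated set made of points of $\mathcal P$ and at most $K$ separately labelled extra points. Call $v$ *bad* if

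$$\max|v_P|=1\quad\text{and}\quad\Big\|\sum E_Pv_P\Big\|\le\epsilon t^{-3}.$$

For bad $v$, the set $L(v)=\{P\in\mathcal P:|v_P|\ge\epsilon t^{-2}\}$ has more than $n_0-K$ elements. Otherwise, deleting the remaining coefficients on $\mathcal P$ would contradict Lemma 4.

Classify the bad vectors by recording, to precision $\epsilon t^{-5}$, the extra points and the coefficients at the extra and non-isolated points. There are at most $\exp(Ct^{0.03}\log t)$ classes. By Lemma 3(a), two vectors in the same class differ by at most $6\epsilon t^{-3}$ at each isolated point. Choose a representative $\tilde v$ of each class. Every vector in that class is then non-zero throughout $L(\tilde v)$.

Now keep each point of $\mathcal P$ with probability $1/2$. If some bad vector uses only retained points and extra points, then one of the sets $L(\tilde v)$ is retained entirely. This has probability at most

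$$\exp(Ct^{0.03}\log t)\,2^{K-n_0},$$

which is negligible since $n_0\ge ct^{0.05}$. Take $C_K=A_{K+K_0}+3$. ■

### C. Proof of Theorem 1(i)

Call a dipole configuration in $D$ *regular* if it has the following three properties.

1. For all large $s$, at most $s^p$ dipoles have level at most $s$, and they are $s^{-p}$-separated.
2. There is $K$ such that, in every cell with $t$ large and for every interval of length $\ell^3$, at most $K$ dipoles in $2Q$ of level at most $2t$ have $\log(1/|q|)-RZ$ in that interval.
3. For every $K$ there is $C_K$ such that, for every integer $\alpha\ge1$, the conclusion of Lemma 5 holds in every cell with $t$ large.

The configuration of $X$ is almost surely regular. For property 1, the mean number of dipoles involved is $O(s\,m(s))$, and the mean number of close pairs is $O(s^2m(s)^2s^{-3p})$. The Borel–Cantelli lemma applies. For property 2, the mean count for a fixed interval of length $2\ell^3$ is at most

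$$C\ell^6m(t)R/\kappa^2\le t^{-0.4},$$

and $O(t)$ such intervals suffice. The Poisson tail bound gives $K$. Property 3 is Lemma 5.

Almost surely, regularity also survives the addition of dipoles with arbitrary moments at $\xi_1,\dots,\xi_J$. Their separation from the other dipoles follows by the same Borel–Cantelli argument. In properties 2 and 3 they only increase $K$ by $J$.

**Proposition.** *Two regular configurations with the same field at all sensors are equal.*

**Proof.** Call them $X$ and $X'$. The difference of their fields is harmonic outside $\overline D$ and vanishes on the sensor patch. By analyticity it vanishes on the sensor sphere, and by the maximum principle it vanishes outside that sphere. The multipole expansion gives

$$\sum_Xq\cdot\nabla h(x)=\sum_{X'}q'\cdot\nabla h(x') \tag{11}$$

for all harmonic polynomials $h$, and hence for all entire harmonic $h$.

Suppose that $X\ne X'$. For a dipole $(x,q)$ of either configuration, define its discrepancy

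$$d(x,q)=\min\Big(|q|,\ \inf\big(|q-q'|+|q||x-x'|\big)\Big),$$

where the infimum is over the other configuration. Only finitely many moments exceed any positive threshold, so the infimum is attained when $d<|q|$. For the same reason some discrepancy is positive, and $d\,e^{\Phi}$ attains a maximum $\Theta$ at a dipole located at some $x_*$.

Take $t_0$ large. Then $\Theta\ge1$, and $\tau=\Theta e^{-\Phi}$ satisfies

$$\tau\ge e^{-\Phi},\qquad d\le\tau\text{ at every dipole},\qquad d=\tau\text{ at the maximiser}.$$

Choose the cell given by Lemma 1 for $x_*$, and put $\tau_0=\Theta e^{-t}$. Note that $t\ge t_0-1$. Constants $C$ below do not depend on $t_0$, or on the exponents $L$ and $\alpha$ introduced in Step 3.

*Step 1: pairing.* Call a dipole of $X$ *large* if $|q|\ge\Phi(x)^{2p}\tau(x)$. It has a partner in $X'$ with

$$|q-q'|+|q||x-x'|\le\tau(x).$$

Thus $|x-x'|\le\Phi(x)^{-2p}$, and $\Phi$ varies by $o(1)$ on the segment $[x,x']$. Both levels are at most $\Phi(x)+1$. By property 1, the partner is unique, and distinct large dipoles have distinct partners.

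Call every unpaired dipole a *single*. Each single satisfies $|q|\le2\Phi^{2p}\tau$. Indeed, a dipole of $X'$ violating this bound lies within $\Phi^{-2p}$ of a large dipole of $X$, and by property 1 it is that dipole's partner.

Call the pairs and singles *units*. A pair has the position $x$ of its dipole from $X$, and size $\mu=|q-q'|+|q||x-x'|$. A single has size $\mu=|q|$. In both cases $\mu\le\min(|q|,2\Phi^{2p}\tau)$.

Consider the units with $s\le\Phi<s+1$, and treat levels below and above $s$ separately. Property 1 bounds their total size by $Cs^{3p}\Theta e^{-s}$. Therefore

$$\sum_{\rm units}\frac{\mu}{\tau\,\Phi^{4p}}\le C. \tag{12}$$

*Step 2: localisation.* For $|\rho|\le\sqrt t/2$, apply (11) to the harmonic function

$$h(x)=\tau_0^{-1}e^{-\rho^2/2}\exp\big((R+\rho)(Z+i\omega\cdot W)\big).$$

By (5),

$$\tau(x)|h(x)|\le C\exp\Big(-\tfrac12\min(Z^2,\sqrt t\,|Z|)-\gamma\kappa|x^\perp|^2\Big). \tag{13}$$

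Where $\Phi>\kappa^2$, we also have $\tau|h|\le e^{C\kappa+t-\Phi}\le e^{-\Phi/2}$. So $\Phi^{4p}\tau|h|$ is uniformly negligible outside $Q/2$.

A unit contributes at most $t^C\mu\max|h|$ to the difference of the two sides of (11), the maximum being over its point or segment. Units positioned outside $Q$ do not meet $Q/2$. By (12), their total contribution is negligible.

The singles in $Q$ with $|q|\le e^{-\ell^2}\tau$ also contribute negligibly. Those of level at most $3t$ are polynomially many, and (13) applies to them. The others have total moment at most $t^Ce^{-3t}$, while $|h|\le e^{2t}$ on $Q$.

Discard all these units. Let $T\subset Q$ and $T'\subset2Q$ be the remaining dipoles of $X$ and $X'$. By (6), their levels are at most $2t$. They include the maximiser, since it lies in $Q/2$ and has $|q|\ge\tau$.

*Step 3: a gap between scales.* Each dipole of $T'$ either lies within $e^{-\ell^2}$ of its partner or satisfies $|\log(|q'|/\tau)|\le\ell^2+1$. By (6) and property 2, at most $K$ dipoles are of the second kind.

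Let $L\geq2$ be a large integer. Among the $K+1$ values $\alpha=2pL^j$, $0\le j\le K$, there is one for which no distance $\operatorname{dist}(x',T)$, $x'\in T'$, lies in $[t^{-L\alpha},t^{-\alpha})$.

*Merge* each $x'\in T'$ with $\operatorname{dist}(x',T)<t^{-L\alpha}$ into its nearest point $x\in T$. By property 1, the merged couples are disjoint, and each is either a pair or two singles. Hence, with $\Delta=x'-x$,

$$|q-q'|+|q'||\Delta|\le t^C\tau(x). \tag{14}$$

Let $S$ consist of the positions in $T$ and the at most $K$ unmerged positions in $T'$. This set is $t^{-\alpha}$-separated, and remains so in the scaled coordinates.

*Step 4: contradiction.* Put $\zeta=\mathbf e+i\omega$. An unmerged dipole contributes $\pm b(R+\rho)(q\cdot\zeta)h(x)$. A merged couple contributes

$$\Big[b(R+\rho)\,(q-q')\cdot\zeta-b^2(R+\rho)^2(q'\cdot\zeta)(\Delta\cdot\zeta)\Big]h(x)+O(t^{C-L\alpha}). \tag{15}$$

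The error bound follows from Taylor's formula, (13) and (14). Since

$$h(x)=\tau_0^{-1}e^{RZ+Z^2/2}\cdot e^{-(\rho-Z)^2/2}e^{i(R+\rho)\omega\cdot W},$$

each main term has the form $E_Pv_P$ with $P\in S$.

An unmerged dipole is either a single or belongs to a pair of length at least $t^{-\alpha}$. Together with (13) and (14), this shows that all $|v_P|\le t^{C+\alpha}$. The Gaussian tails in $|\rho|>\sqrt t/2$ are therefore negligible, and (11) gives

$$\Big\|\sum_{P\in S}E_Pv_P\Big\|\le t^{C-L\alpha}. \tag{16}$$

For real vectors $q$ and $\Delta$,

$$\|q\cdot\zeta\|_{L^2(d\theta)}\asymp|q|,\qquad\|(q\cdot\zeta)(\Delta\cdot\zeta)\|_{L^2(d\theta)}\asymp|q||\Delta|.$$

The second relation follows by compactness, since a product of non-zero trigonometric polynomials is non-zero. The two terms in the bracket in (15) carry different powers of $R+\rho$. So that bracket, used as $A$ in (7), gives a function of norm at least $t^{-C}(|q-q'|+|q'||\Delta|)$. This is at least $t^{-C}$ times the discrepancy of either dipole. For an unmerged dipole the same conclusion follows from $|q|\ge d$.

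At the block containing the maximiser, $e^{RZ+Z^2/2}\asymp1$ and $d\asymp\tau_0$. Thus $\max|v_P|\ge t^{-C}$. Property 3 and (16) now give

$$t^{-C-C_K\alpha}\le t^{C-L\alpha}.$$

Choose $L>C_K+2C$. Only $K+1$ values of $\alpha$ can occur, so this is false once $t_0$ is large. ■

To finish, draw two conditionally independent copies of $(X,s_1,\dots,s_J)$ given the observed field. Both total configurations are almost surely regular, so they coincide. Almost surely the background has no dipole at any $\xi_k$ or on the zero set of $u$. The two copies are therefore equal, and the conditional law is a point mass. This proves Theorem 1(i). ■

### D. Proof of Theorem 1(ii)

Assume that $\sigma>0$ or $I<\infty$. We use two standard facts.

- If $B$ is a ball, $E\subset B$ has at least half its volume, and $U$ is a polynomial of degree at most $t$, then $\sup_{6B}|U|\le e^{Ct}\sup_E|U|$ (Brudnyi and Ganzburg, 1973).
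- For a class of sets of Vapnik–Chervonenkis dimension $V$, a sample of at least $C(V+s)$ independent points meets every set of probability at least $1/2$, except with probability $e^{-s}$ (Vapnik and Chervonenkis, 1971).

Harmonic polynomials of degree at most $t$ form a space of dimension $O(t^2)$, so their sets $\{|U|>1\}$ have dimension $V=O(t^2)$. Consequently, with probability at least $1-e^{-t^2}$, a uniform Poisson sample in a ball $B$ with mean size at least $Ct^2$ satisfies

$$\sup_{6B}|U|\le e^{C_1t}\max_i|U(x_i)| \tag{17}$$

for all such polynomials. Here $C_1$ is an absolute constant.

**Lemma 6.** *Let $B$ be a ball with $\overline{2B}\subset D$. Let $\lambda$ be a linear functional on functions harmonic near $\overline{2B}$, with $|\lambda(g)|\le\epsilon\sup_B|\nabla g|$. Then the total variation distance between the laws of*

$$\Big(\int_{2B\setminus B}f_j\,dX\Big)_j\quad\text{and}\quad\Big(\int_{2B\setminus B}f_j\,dX+\lambda(f_j)\Big)_j$$

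*tends to zero as $\epsilon\to0$, uniformly in $\lambda$.*

**Proof.** Suppose first that $\sigma>0$. Since $\sup_B|\nabla g|\le C\|g\|_{L^2(2B\setminus B)}$, the functional $\lambda$ is represented by a function on $2B\setminus B$ of $L^2$ norm at most $C\epsilon$. The Cameron–Martin theorem gives the result.

Now suppose that $I<\infty$. Rescale $B$ to the unit ball, which multiplies $F$ by a constant. Write $\|g\|_r=\sup_{|x|\le r}|\nabla g|$, and write $\|\lambda\|_r$ for the dual norm. We realise $\lambda$ by moving dipoles in successive shells without changing their law.

*Sampling in one shell.* Let $A,A'$ be large constants and put

$$w=1/t+(A't^2/F(t))^{1/3}.$$

Suppose that $r\ge1$ and $r+Aw\le2$. Choose $O(w^{-2})$ balls of radius $w/2$, centred on $|x|=r+w$, so that each point of $|x|=r$ is within $2w$ of a centre. Except with probability $Ct^2e^{-t^2}$, the dipoles with $|a_i|\ge e^{-t}$ satisfy (17) in all these balls.

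By the maximum principle, $\|g\|_r$ is the value of a directional derivative of $g$ at a point of $|x|=r$. Within distance $3w$ of that point, this derivative differs from its harmonic Taylor polynomial of degree $\lfloor t\rfloor$ by at most $(C/A)^t\|g\|_{r+Aw}$. Apply (17) to the polynomial and fix $A$ large. This gives

$$\|g\|_r\le e^{C_1t}\max_i|\nabla g(x_i)|+\tfrac12e^{-t}\|g\|_{r+Aw}.$$

Divide space into cubes of side $e^{-(C_1+2)t}$. From now on, let $i$ index the dipoles with $|a_i|\ge e^{-t}$ that lie in cubes contained in $\{r<|x|<r+2w\}$. Let $\bar x_i$ be the centres of their cubes. Second derivatives of $g$ in this shell are at most $Cw^{-1}\|g\|_{r+Aw}$, so

$$\|g\|_r\le e^{C_1t}\max_i|\nabla g(\bar x_i)|+e^{-t}\|g\|_{r+Aw}\quad\text{for all }g. \tag{18}$$

Whether (18) holds depends only on which cubes are occupied.

*Moving the dipoles in one shell.* Suppose that (18) holds and that $\|\lambda\|_r\le e^{-C_2t}$, where $C_2=2C_1+4$. The Hahn–Banach theorem gives

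$$\lambda(g)=\sum_ic_i\cdot\nabla g(\bar x_i)+\lambda'(g),\qquad\sum|c_i|\le e^{C_1t}\|\lambda\|_r,\qquad\|\lambda'\|_{r+Aw}\le e^{-t}\|\lambda\|_r.$$

Take the admissible $(c_i)$ of least Euclidean norm, so that the choice is measurable. Translate $x_i$ by $c_i/a_i$, cyclically within its cube.

Given the amplitudes and the cubes, the positions are independent and uniform. The translation therefore preserves their law exactly. The probability that any dipole wraps around its cube is at most

$$3e^{(C_1+2)t}\sum|c_i/a_i|\le3e^{-t}.$$

If none does, the residual

$$\lambda_{\rm new}(g)=\lambda(g)-\sum_ia_i\big[g(x_i+c_i/a_i)-g(x_i)\big]$$

satisfies

$$\|\lambda_{\rm new}\|_{r+Aw}\le(e^{-t}+Cte^{-2t})\|\lambda\|_r\le e^{-C_2t'},\qquad t'=\Big(1+\frac1{2C_2}\Big)t.$$

*Iteration.* Start from $t_0=\log(1/\epsilon)/C_2$ and $r_0=1$. Repeat the step with $t_{k+1}=t_k'$ and $r_{k+1}=r_k+Aw_k$, stopping if a step fails. Since $F$ is nondecreasing,

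$$\sum_kw_k\le \frac C{t_0}+C\int_{t_0/2}^\infty(tF(t))^{-1/3}dt .$$

This tends to zero with $\epsilon$, so all the shells fit inside $2B$.

The shells are disjoint, and each residual depends only on earlier shells. Each dipole is moved at most once, so the final configuration has the original law. With probability at least $1-C\sum e^{-t_k}$, no step fails and the residuals tend to zero. The amplitudes are unchanged, and $\sum|c_i|$ is finite over all steps. Each compensated integral $\int f_j\,dX$ has therefore changed by exactly $\lambda(f_j)$. This coupling proves the lemma. ■

*Positions.* Suppose that $\hat x(\eta)$ equals a dipole position with positive probability. Then there are a ball $B$ as in Lemma 6 and $a_0>0$ such that $\beta=P(\hat x(\eta)\in S)>0$, where $S$ is the finite set of positions in $B$ with $|a_i|\ge a_0$.

Rotate these positions through an angle $\vartheta$ about a diameter of $B$. Call the new set $S^\vartheta$ and the new field $\eta^\vartheta$. The law of the source is unchanged, so $P(\hat x(\eta^\vartheta)\in S^\vartheta)=\beta$.

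Condition on the source outside the shell $2B\setminus B$. The change of field is given by a functional of norm at most $C\vartheta\sum_S|a_i|$. Lemma 6 and dominated convergence give

$$P(\hat x(\eta)\in S^\vartheta)\to\beta\qquad(\vartheta\to0).$$

But almost surely only finitely many $\vartheta\in(0,1)$ satisfy $\hat x(\eta)\in S^\vartheta$. By Fubini's theorem the displayed probability is zero for almost every $\vartheta$, a contradiction.

If $\nu\ne0$, it follows that $X$ is not a function of $\eta$. If $\nu=0$, then $\sigma>0$. For non-zero $\psi\in C_c^\infty(D)$, the Gaussian variable $\int\nabla^2\psi\,dX$ is then non-degenerate and independent of $\eta$, which gives the same conclusion.

*Amplitudes.* Let $B$ be a ball as in Lemma 6, centred at $x_0$. If $\sigma>0$, the mean value property represents $s\mathbf f(x_0)$ by the constant source $s/\mathrm{vol}(B)$ on $B$. The Cameron–Martin theorem applies.

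Otherwise $\nu$ is infinite and absolutely continuous. Choose $a_0$ so that $S$ is non-empty with probability as close to one as desired. Given their number, the dipoles in $S$ are independent and identically distributed. Add $s$ to the amplitude of the first, located at $x_1$. By continuity of translation in $L^1$, the law of the source changes by $o(1)$ in total variation as $s\to0$. Lemma 6, applied conditionally with

$$\lambda(g)=s\,[g(x_0)-g(x_1)],$$

then replaces $s\mathbf f(x_1)$ by $s\mathbf f(x_0)$ at a further cost $o(1)$. This proves Theorem 1(ii). ■

### E. Proof of Theorem 2

(i) For a unit-gain filter $\mathbf w$, the function $g=\mathbf w^T\mathbf f$ is harmonic and $g(x_0)=1$. By the mean value property and the Cauchy–Schwarz inequality, the error is

$$v\int_Dg^2+\varepsilon^2|\mathbf w|^2\ge v\,\mathrm{vol}(B).$$

For the other parts, write $\mathbf f=\mathbf f(x_0)$ and put

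$$U_\varepsilon=\frac{\eta_1+\varepsilon n_1}{f_1},\qquad \mathbf z_{N,\varepsilon}=\mathbf y-\mathbf f\,\frac{y_1}{f_1},\qquad\mathbf z=(\eta_j-f_jU_0)_{j\ge1}.$$

The vector $\mathbf z_{N,\varepsilon}$ does not involve $s$. A change of variables in (3) gives $\hat s=y_1/f_1-E[y_1/f_1\mid\mathbf z_{N,\varepsilon}]$. Since $s$ is centred and independent of the other terms,

$$\hat s-s=U_\varepsilon-E[U_\varepsilon\mid\mathbf z_{N,\varepsilon}]. \tag{19}$$

(ii) Draw conditionally independent copies $X,X'$ given $\mathbf z$. Their fields differ by $(U_0-U_0')\mathbf f$. The Proposition applies to $X$ and to $X'$ with this amplitude added at $x_0$. Neither background has a dipole at $x_0$, so $U_0=U_0'$. Hence $U_0$ is a function of $\mathbf z$.

Given $\delta>0$, choose a bounded Lipschitz function $\psi$ of finitely many coordinates with $E(U_0-\psi(\mathbf z))^2<\delta$. For large $N$, (19) gives

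$$E(\hat s-s)^2\le E\big(U_\varepsilon-\psi(\mathbf z_{N,\varepsilon})\big)^2 .$$

The right side does not depend on $N$, and is below $2\delta$ for small $\varepsilon$.

(iii) Conditioning further on $\mathbf z$ and $\mathbf n$ in (19) gives

$$E(\hat s-s)^2\ge E\operatorname{Var}(U_0\mid\mathbf z).$$

If the right side were zero, we would have $U_0=\psi(\mathbf z)$ almost surely for some measurable $\psi$. Adding $s\mathbf f$ to $\eta$ shifts $U_0$ by $s$ and leaves $\mathbf z$ unchanged. The laws of $\eta$ and $\eta+s\mathbf f$ would then be mutually singular for every $s\ne0$, contradicting Theorem 1(ii). ■
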